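# A Fifth-Root Law for Bi-Fidelity Stochastic Optimization with Quadratic Low-Fidelity Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-fidelity optimizers such as BISTRO combine noisy high-fidelity gradients with low-fidelity gradients and minimizations of a corrected low-fidelity model. We determine, up to logarithms, how efficient any such combination can be in high dimension. The low-fidelity model is a black-box quadratic with condition number $\kappa$, and its Hessian matches the high-fidelity Hessian within a fixed factor $1\pm\delta$, where $0<\delta\le1/2$. Minimizations are unconstrained, and each high-fidelity sample is fresh, with variance at most $W_V\le1$ times the squared gradient norm. We prove that a randomized method needs $NS^2(N+M)^2\gtrsim\delta^2W_V\kappa$ to halve the gradient norm with $N$ samples, $S$ minimizations and $M$ low-fidelity gradients. A recursive method attains this trade-off up to logarithms when $M\ge N$ and $N/W_V$ is at least a fixed power of $\kappa$. For fixed $W_V>0$, halving the expected optimality gap therefore takes $\widetilde\Theta(\kappa^{1/5})$ calls, against $O(1)$ without noise.

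## 1. Introduction

Design under uncertainty often rests on a simulator that is too expensive to sample freely. A cheaper model can help in two ways. Its curvature can precondition the search, and its correlation with the simulator can reduce the variance of gradient estimates. The BISTRO method of Dixon, Bomarito, Warner and Gorodetsky [1] uses both. It first takes steps that minimize a corrected low-fidelity model, and then switches to variance-reduced stochastic gradient descent (SGD).

The rates in [1] are polynomial in the condition numbers of the two models. This is to be expected, because no assumption there says that the two curvatures are alike. We ask how far the rates could be improved if they were very much alike. Let $R_H$ be the high-fidelity objective. Suppose that the low-fidelity objective is quadratic, with a Hessian $P$ of condition number at most $\kappa$, and that
$$(1-\delta)P\preceq\nabla^2R_H(x)\preceq(1+\delta)P\quad\text{for all }x.$$
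With exact gradients and $\delta\le 1/2$, a constant number of corrected steps halves the optimality gap, whatever $\kappa$ is.

The noise assumption of [1] allows a variance of $W+W_V\|\nabla R_H\|^2$. The first term sets the asymptotic statistical rate. The second disappears at the solution, so one might expect it to cost only a constant factor. We show that it costs a power of $\kappa$, and we identify the power.

Our contributions are listed below. They concern fresh samples, $0<\delta\le1/2$, $0<W_V\le1$, and guarantees that hold in every dimension. The upper bounds assume $W=0$.

- **A lower bound for all algorithms.** Halving the gradient norm with $N$ high-fidelity samples, $S$ unconstrained low-fidelity solves and $M$ low-fidelity gradients requires $NS^2(N+M)^2\gtrsim\delta^2W_V\kappa$. No switching rule, learning rate, momentum or adaptive sampling avoids this.
- **A matching method.** The trade-off is attained up to logarithms when $M\ge N$ and $N/W_V$ is at least a fixed power of $\kappa$. For fixed $\delta$, the optimal number of calls per halving of the gap is $\widetilde\Theta((1+W_V\kappa)^{1/5})$.
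- **The value of regularizing the subproblem.** Suppose the solver accepts $r$ penalty parameters fixed in advance, one of which is zero. For fixed $r$, $\delta$ and $W_V$, the best possible exponent becomes $1/(5r)$.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 gives the algorithm, Section 5 states the theorems, and Section 6 applies them to particular budgets. Proofs are in the appendices.

## 2. Background

Norms are Euclidean for vectors and spectral for matrices. The symbol $\widetilde\Theta$ hides powers of $\log\kappa$. We write $R_\star=\min R_H$.

### 2.1. Corrected low-fidelity steps

Multi-fidelity trust-region methods add a linear term to the low-fidelity objective $R_L$, so that its gradient at the current point $x$ equals a high-fidelity estimate $\hat g$ [1, 2]. The proposed step is
$$s=\arg\min_s\ R_L(x+s)+(\hat g-\nabla R_L(x))^\top s .$$
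The analysis in [1] takes the trust-region radius large enough to be inactive, and we do the same. The step does not depend on the affine part of $R_L$. For a quadratic model we may therefore write $R_L(x)=\frac12x^\top Px$, which gives $s=-P^{-1}\hat g$.

### 2.2. Gradient estimators

The estimate $\hat g$ may be a plain Monte Carlo gradient or a multilevel one that uses the low-fidelity model as a control variate. We treat whichever unbiased estimator is in use as the high-fidelity oracle. Correlation between the fidelities then acts through its variance parameters.

### 2.3. Cost model

An algorithm receives a starting point $x_0$ and the parameters $\kappa,\delta,W_V$. It learns about the two objectives through three kinds of call.

1. A *sample* at $x$ returns an estimate $\hat g$ of $\nabla R_H(x)$, drawn with fresh randomness.
2. A *solve* at $v$ returns $\arg\min_x\{R_L(x)-v^\top x\}=P^{-1}v$.
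3. A *low-fidelity gradient* at $v$ returns $Pv$.

The algorithm has *budget* $(N,S,M)$ if it always makes at most $N$, $S$ and $M$ calls of these kinds. It may be randomized and adaptive, may query arbitrary points, and may compute without limit between calls.

## 3. Related Work

Table 1 compares guarantees in this model. Its first row comes from the contraction factor in [1, Appendix E].

**Table 1.** Calls per halving of the expected gap, for $W=0$ and fixed $\delta,W_V>0$.

| Method | Uses low-fidelity curvature | Calls |
|---|---|---|
| BISTRO trust phase, as analyzed in [1] | yes | $O(\kappa^3)$ |
| Constant-step SGD [3] | no | $O(\kappa)$ |
| Accelerated SGD under strong growth [4] | no | $O(\kappa^{1/2})$ |
| **Algorithm 1** | yes | $\widetilde O(\kappa^{1/5})$ |
| **Every method** | allowed | $\widetilde\Omega(\kappa^{1/5})$ |

Woodworth, Mishchenko and Bach [5] and Chayti and Karimireddy [6] study cheap proxies under an additive bound on the difference of the Hessians. In our setting that difference can be as large as $\delta\kappa$. Scott et al. [7] obtain rates for preconditioned SGD that depend only on the preconditioned condition number, but they measure the noise in the preconditioner's norm. Our lower bound shows that no such rate is possible under the Euclidean assumption of [1, 3].

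The closest lower bounds we know are two that use polynomial approximation and involve no preconditioner. Vasin and Gasnikov [8] treat linear-span methods with deterministic relative gradient errors. Kelner et al. [9] treat exact gradients of objectives with several separated scales.

Several of our tools come from earlier work. The algorithm combines recursive regularization, as in Allen-Zhu [10], with the interleaving of large and small steps in [9]. Approximating matrix functions by polynomials in $P$ and $P^{-1}$ is the extended Krylov method of Druskin and Knizhnerman [11]. Random rotations were used to control adaptive matrix-vector algorithms in [12, 13]. The new part of our lower bound is the combination of a parity property of the noise response with a rigidity property of causal feedback (Lemmas A.1 and A.2).

## 4. Algorithm

Normalize so that $I\preceq P\preceq\kappa I$. A corrected step needs a gradient error that is small compared with the square root of the gap. Stiff directions can make the gradient, and hence the noise, $\sqrt\kappa$ times larger than that. Algorithm 1 therefore shrinks the gradient before each step by approximately solving a proximal problem. The proximal problem is handled in the same way, one level deeper.

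Choose $q\ge2$ and $\lambda_0\in(0,1]$, and put $\lambda_j=\lambda_0q^j$. Let $J\ge1$ be the first index with $\lambda_J\ge\kappa$. Set $a_0=0$ and $a_j=\lambda_j$ for $j\ge1$. For $0\le j<J$ the method uses a symmetric matrix $Z_j$ with
$$\tfrac12(P+a_jI)^{-1}\preceq Z_j\preceq(P+a_jI)^{-1}.\tag{1}$$
The batch size is $n_b=\lceil2^{12J}W_Vq\rceil$, and $\ell$ is the least integer with $5q\,(0.9)^\ell\le2^{-12J}$. Below, $F$ is always $R_H$ plus a known quadratic.

> **Algorithm 1.** Iterate $x_{k+1}=\mathrm{Step}_0(R_H,\mathrm{Damp}_0(R_H,x_k))$.
>
> $\mathrm{Step}_j(F,z)$:
> 1. Average $n_b$ samples at $z$ and add $\nabla(F-R_H)(z)$. Call the result $\hat g$.
> 2. Return $z-\frac23Z_j\hat g$.
>
> $\mathrm{Damp}_j(F,x)$:
> 1. If $j=J-1$, return $x$.
> 2. Set $\tilde F=F+\frac12(a_{j+1}-a_j)\|\cdot-x\|^2$ and $y=x$.
> 3. Repeat $\ell$ times: $y\leftarrow\mathrm{Step}_{j+1}(\tilde F,\mathrm{Damp}_{j+1}(\tilde F,y))$.
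> 4. Return $\mathrm{Damp}_{j+1}(\tilde F,y)$.

Each resource covers one part of the spectrum. A polynomial of degree $O(S)$ in $P^{-1}$ provides $Z_j$ when $a_j\le S^2$. A polynomial of degree $O(M)$ in $P$ provides it when $a_j\ge\kappa/M^2$. Batches of order $N$ let the levels jump over the remaining interval if its ratio is at most $N/W_V$. The three parts cover $[1,\kappa]$ when $NS^2M^2\ge W_V\kappa$.

## 5. Theoretical Results

Throughout, $0<\delta\le1/2$ and $0<W_V\le1$.

**Assumption 1.** $R_L(x)=\frac12x^\top Px$ with $I\preceq P\preceq\kappa I$.

**Assumption 2.** $R_H$ is twice continuously differentiable, and $(1-\delta)P\preceq\nabla^2R_H(x)\preceq(1+\delta)P$ for all $x$.

**Assumption 3.** Conditionally on the past, a sample at $x$ satisfies
$$\mathbb E\hat g=\nabla R_H(x),\qquad\mathbb E\|\hat g-\nabla R_H(x)\|^2\le W_V\|\nabla R_H(x)\|^2 .$$

Assumption 3 is the variance assumption of [1] with $W=0$. Our lower bounds therefore also hold for the larger classes that allow $W>0$ or nonquadratic $R_L$.

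### 5.1. Lower bound

**Theorem 1 (Necessary budget).** *Let $N,S\ge1$ and $M\ge0$ be integers with*
$$N\,S^2\,(N+M)^2\le2^{-28}\,\delta^2\,W_V\,\kappa.\tag{2}$$
*There are a dimension $d$ and a random instance satisfying Assumptions 1–3, with $R_H$ quadratic and $x_0=0$, such that the following holds. For every algorithm with budget $(N,S,M)$, with probability at least $0.99$ the output $\hat x$ satisfies*
$$\|\nabla R_H(\hat x)\|>\tfrac12\|\nabla R_H(x_0)\|\qquad\text{and}\qquad R_H(\hat x)-R_\star>\frac{R_H(x_0)-R_\star}{6\kappa}.$$
*This remains true if each sample also reveals the exact values of $R_H(x)$ and $\|\nabla R_H(x)\|$.*

*Proof.* See Appendix A. ∎

The instance couples pairs of directions with curvatures $u^2$ and $v^2$ through a Hessian entry $\delta uv$. The response of one direction to noise in the other is odd in $u$ and in $v$, whereas low-fidelity calls supply only even powers. An odd Laurent polynomial of low degree that is bounded on $[1,\sqrt\kappa]$ must be very small somewhere in the middle. At that curvature the algorithm is forced to apply almost no feedback, and we place the initial error there.

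Appendix A.5 shows that the noise can be realized as the gradient noise of smooth sample objectives $J_H(x,\xi)$, at the price of a factor 2 in (2). It also shows that the bound covers BISTRO with any fixed trust-region radius.

### 5.2. Upper bound

**Theorem 2 (Sufficient budget).** *Let Assumptions 1–3 hold. Fix an integer $\nu\ge1$, let $\kappa\ge2^\nu$, and let $N,S,M$ be positive integers with*
$$NS^2M^2\ge W_V\kappa\qquad\text{and}\qquad N\ge W_V\kappa^{1/\nu}.$$
*The parameters of Algorithm 1 can be chosen so that*
$$\mathbb E[R_H(x_k)-R_\star]\le0.9^k\,(R_H(x_0)-R_\star)$$
*and each iteration has budget $C_\nu(\log\kappa)^\nu\cdot(N,S,M)$, where $C_\nu$ depends only on $\nu$.*

*Proof.* See Appendix B. ∎

Let $T^\star$ be the least total number of calls with which some algorithm halves the expected gap, from every starting point, on every instance satisfying Assumptions 1–3.

**Corollary 3 (Fifth-root law).** *For $\kappa\ge32$ and an absolute constant $C$,*
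$$\frac{(\delta^2W_V\kappa)^{1/5}}{64\,\lceil\log_2(7\kappa)\rceil}\le T^\star\le C\,(1+W_V\kappa)^{1/5}(\log\kappa)^5 .$$

*Proof.* For the upper bound, run seven iterations from Theorem 2 with $\nu=5$ and $N=S=M=\lceil(W_V\kappa)^{1/5}\rceil$.

For the lower bound, run a halving algorithm $k=\lceil\log_2(7\kappa)\rceil$ times in succession. The expected ratio of final to initial gap is at most $1/(7\kappa)<0.99/(6\kappa)$. Hence (2) must fail for $N=S=M=kT^\star$, that is, $4(kT^\star)^5>2^{-28}\delta^2W_V\kappa$. ∎

### 5.3. Penalized solves

An active trust-region constraint turns the step into $-(P+\lambda I)^{-1}\hat g$ for some multiplier $\lambda>0$. To measure what this is worth, fix a set $\Lambda\subset[0,\infty)$ with $0\in\Lambda$ and $|\Lambda|=r$. It may depend on $\kappa,\delta,W_V$ but not on the instance. Let a solve return $(P+\lambda I)^{-1}v$ for any $\lambda\in\Lambda$ that the algorithm selects, and define $T^\star_\Lambda$ in the same way as $T^\star$.

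**Theorem 4 (Fixed penalties).** *Fix $r,\delta,W_V$. There are constants $c,C>0$ such that, for all large $\kappa$, every such $\Lambda$ satisfies*
$$T^\star_\Lambda\ge c\,\kappa^{1/(5r)}/\log\kappa .$$
*The choice $\Lambda=\{0\}\cup\{\kappa^{i/r}:1\le i<r\}$ gives $T^\star_\Lambda\le C\kappa^{1/(5r)}(\log\kappa)^{5r-1}$.*

*Proof.* See Appendix C. ∎

Regularizing the subproblem thus lowers the exponent, even though the low-fidelity model is convex and its curvature is accurate everywhere. No fixed number of penalty levels brings the exponent to zero.

## 6. Budget Examples

Fix $\delta$ and $W_V$, and ask for the expected gap to be reduced by a factor $\kappa^2$. Theorems 1 and 2 give the following.

**Few solves.** BISTRO stops calling the subproblem solver early because solves are expensive. If a sufficiently large power of $\log\kappa$ solves is allowed, the optimal number $N+M$ of gradient calls is $\widetilde\Theta(\kappa^{1/3})$.

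**Few samples.** If $\kappa^{1/\nu}$ samples are allowed, up to a sufficiently large power of $\log\kappa$ and with $\nu>5$ a fixed integer, the optimal number $S+M$ of low-fidelity calls is $\widetilde\Theta(\kappa^{(1-1/\nu)/4})$.

**Unequal prices.** Let a sample, a solve and a low-fidelity gradient cost $C_H$, $C_S$ and $C_L\le C_H$. Put
$$B^\star=\big(\kappa\cdot C_HW_V\cdot C_S^2\,C_L^2\big)^{1/5}.$$
Any sufficient budget $B\ge\max(C_H,C_S)$ obeys $B\ge\delta^{2/5}B^\star/64$. This is attained up to logarithms when $B^\star\ge\max(C_S,C_H\kappa^{1/\nu})$ for a fixed $\nu$. In that regime the estimator matters only through $C_HW_V$, the analogue of the cost-times-variance criterion in [1]. An improvement in this product reduces the optimal cost only by its fifth root.

## 7. Conclusion

Under relative gradient noise, an accurate quadratic low-fidelity model accessed through gradients and unconstrained solves does not remove the condition number. It lowers the cost from the $\kappa^{1/2}$ of accelerated SGD to $\kappa^{1/5}$, and no method in this model does better by more than logarithmic factors.

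The bounds are asymptotic and their constants are not optimized. Three questions remain open: the logarithmic gap, a matching upper bound for nonquadratic low-fidelity models, and the complexity when one random sample may be reused at several design points.

## Appendix A. Proof of the lower bound

We count the output as one more sample point. Put
$$G=N+M+1,\qquad\alpha=\Big(\frac{SG}{\sqrt\kappa}\Big)^{1/2},\qquad u_*=\frac S\alpha=\frac{\alpha\sqrt\kappa}G .$$
By (2), $\alpha^4(N+1)\le8NS^2(N+M)^2/\kappa\le2^{-25}\delta^2W_V$. Since $(512\pi^2)^2<2^{25}$,
$$512\pi^2\alpha^2\sqrt{N+1}\le\delta\sqrt{W_V}.\tag{3}$$
In particular $\pi\alpha\le1/2$ and $u_*\in[1,\sqrt\kappa]$.

### A.1. Two lemmas

Let $\mathcal V$ be the real span of the powers $u^i$ with $i$ odd and $-2S\le i\le2G$.

**Lemma A.1 (Parity).** *There are points $u_1,\dots,u_k\in[1,\sqrt\kappa]$, possibly repeated, such that*
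$$p(u_*)^2\le\frac{32\pi^2\alpha^2}k\sum_{i=1}^kp(u_i)^2\qquad\text{for all }p\in\mathcal V .$$

*Proof.* Bernstein's inequality states that a trigonometric polynomial $T$ of degree at most $n$ satisfies $\max|T'|\le n\max|T|$ [14]. Apply it to $\varphi(\sin\theta)$, where $\varphi$ is an odd polynomial of degree at most $n$. Since $\varphi(0)=0$,
$$|\varphi(x)|\le\frac\pi2\,n\,x\,\max_{[0,1]}|\varphi|\qquad(0\le x\le1).\tag{4}$$

Let $p\in\mathcal V$ satisfy $|p|\le1$ on $[1,\sqrt\kappa]$. Split $p=p_++p_-$ into positive and negative powers. Put $m_+=\max_{[0,\sqrt\kappa]}|p_+|$ and $m_-=\sup_{[1,\infty)}|p_-|$. Using (4) in the variables $u/\sqrt\kappa$ and $1/u$ gives
$$|p_+|\le\pi\alpha\,m_+\ \text{ on }[0,u_*],\qquad|p_-|\le\pi\alpha\,m_-\ \text{ on }[u_*,\infty).$$
Thus $|p_+|\le m_+/2$ on $[0,u_*]$, and $|p_+|\le1+m_-/2$ on $[u_*,\sqrt\kappa]$. Hence $m_+\le1+m_-/2$. In the same way $m_-\le1+m_+/2$. Therefore $m_\pm\le2$ and $|p(u_*)|\le4\pi\alpha$.

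Give the finite-dimensional space $\mathcal V$ the maximum norm on $[1,\sqrt\kappa]$. Its dual unit ball is the convex hull of the signed point evaluations. So there are $k_0$ points $u_i$ and probability weights $w_i$ such that $|p(u_*)|\le4\pi\alpha\sum_iw_i|p(u_i)|$ for all $p\in\mathcal V$. By Jensen's inequality, $p(u_*)^2\le16\pi^2\alpha^2\sum_iw_ip(u_i)^2$. Now list each $u_i$ exactly $\lceil k_0w_i\rceil$ times. The list has length $k\le2k_0$, and $w_i\le2\lceil k_0w_i\rceil/k$. ∎

**Lemma A.2 (Rigidity).** *Let $K$ be strictly lower triangular and put*
$$\Phi=K\,(I-(1+\delta)K)^{-1}(I-(1-\delta)K)^{-1}.$$
*If $\|\Phi\|\le1/8$, then $K(I-K)^{-1}=\Phi Y$ for a matrix $Y$ with $\|Y\|\le25/12$.*

*Proof.* Let $\psi(X)=I-2X+(1-\delta^2)X^2$, so that $K=\Phi\psi(K)$. Define $X_0=0$ and $X_{i+1}=\Phi\psi(X_i)$. If $\|X_i\|\le1/4$, then $\|\psi(X_i)\|\le25/16$ and $\|X_{i+1}\|\le1/4$.

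Because $K$ is nilpotent, all these matrices are polynomials in $K$, and $\Phi$ is divisible by $K$. Moreover,
$$K-X_{i+1}=\Phi\,[-2I+(1-\delta^2)(K+X_i)]\,(K-X_i).$$
So $K-X_i$ is divisible by $K^{i+1}$ and vanishes for large $i$. Hence $\|K\|\le1/4$. Take $Y=\psi(K)(I-K)^{-1}$. ∎

### A.2. The instance

Define
$$P(u,v)=\begin{pmatrix}u^2&0\\0&v^2\end{pmatrix},\qquad A(u,v)=\begin{pmatrix}u^2&\delta uv\\\delta uv&v^2\end{pmatrix}.$$
The matrix $P(u,v)^{-1/2}A(u,v)P(u,v)^{-1/2}$ has eigenvalues $1\pm\delta$. For a large integer $m$, let $d=(2k^2+1)m$ and write
$$\mathbb R^d=\mathbb R^m\oplus\bigoplus_{i,j=1}^k\mathbb R^{2\times m}.$$
On block $(i,j)$, let $P_0$ and $A_0$ act by left multiplication with $P(u_i,u_j)$ and $A(u_i,u_j)$. On the first summand, called the *signal block*, let both equal $u_*^2I$. Let $b$ be a unit vector in the signal block.

Draw a Haar-distributed orthogonal matrix $U$, and set
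$$P=UP_0U^\top,\qquad R_H(x)=\tfrac12x^\top UA_0U^\top x+(Ub)^\top x .$$
The $t$-th sample, taken at $x$, returns
$$\nabla R_H(x)+\sqrt{W_V}\,\|\nabla R_H(x)\|\,U\omega_t ,$$
where the $\omega_t\sim\mathcal N(0,I/d)$ are independent. Assumptions 1–3 hold.

We have $\|\nabla R_H(0)\|=1$ and $R_H(0)-R_\star=1/(2u_*^2)\le1/2$. Smoothness gives $R_H(x)-R_\star\ge\|\nabla R_H(x)\|^2/(3\kappa)$. It therefore suffices to show that, with probability at least $0.99$, every sample point has gradient norm above $1/2$.

### A.3. Reduction to a linear circuit

Call $U^\top v$ the *base version* of a vector $v$. We generate $U$ only as it is needed. Suppose $U$ has been revealed on a subspace $V$. Conditionally on the past, it is a uniformly random isometry from $V^\perp$ onto $(UV)^\perp$.

Suppose the $j$-th query has a nonzero component orthogonal to $UV$, with direction $e$. Then $U^\top e$ is uniform on the unit sphere of $V^\perp$. We generate it by projecting a fresh vector $\gamma_j\sim\mathcal N(0,I/d)$ onto $V^\perp$ and normalizing, and we add it to $V$.

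The base version of the answer, and the scalars $R_H$ and $\|\nabla R_H\|$, can now be computed without further knowledge of $U$. We add the base answer to $V$ and reveal $U$ on it using independent randomness. This reproduces the law of the interaction, and $V$ is always spanned by the base queries and answers so far.

Consequently, *the $j$-th base query is a linear combination of $\gamma_j$ and the earlier base queries and answers.* The coefficients may depend on all the randomness, so we need estimates that hold for every choice of them.

Call the vectors $\gamma_j$ and $\omega_t$ the *sources*. They are independent, and their number is bounded independently of $m$. Let $\mathcal E$ be the event that both of the following hold.

- **(E1)** In each block $(i,j)$, the rows of all the sources have Gram matrix $\succeq I/(4k^2)$.
- **(E2)** In the signal block, $b$ is at distance at least $3/4$ from the span of the components of the sources.

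As $m\to\infty$, the Gram matrices in (E1) converge in probability to $I/(2k^2+1)$, and the distance in (E2) converges to 1. Fix $m$ so that $\Pr(\mathcal E)\ge0.99$.

Fix an outcome in $\mathcal E$ and freeze the coefficients realized on it. The run is now a linear circuit. Its gates multiply by $P_0$, $P_0^{-1}$ or $A_0$, and its inputs are $b$, the $\gamma_j$ and the noise vectors. For the $t$-th sample, with base query $y_t$, write
$$g_t=A_0y_t+b,\qquad\rho_t=\|g_t\|,\qquad\zeta_t=\sqrt{W_V}\,\rho_t\,\omega_t,\qquad\hat g_t=g_t+\zeta_t .$$
The rest of the argument is deterministic.

### A.4. The gradient norm stays above one half

**The noise response is small.** The coefficient of $\zeta_s$ in $g_t$ is a noncommutative polynomial in $P_0$, $P_0^{-1}$ and $A_0$. It vanishes for $s\ge t$. A path through the circuit meets each gate at most once. So each word has at most $S$ letters $P_0^{-1}$ and at most $G$ other letters.

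Substitute $P(u,v)$ and $A(u,v)$ into this polynomial, and let $H_{ts}(u,v)$ be the $(1,2)$ entry of the result. Its exponents in each variable lie in $[-2S,2G]$. Changing the sign of $u$ or of $v$ conjugates all the letters by $\operatorname{diag}(-1,1)$, which changes the sign of $H_{ts}$. Hence $H_{ts}$ belongs to $\mathcal V$ in each variable separately.

In block $(i,j)$, the first row of $g_t$ is a linear combination of rows of the sources. The second row of $\omega_s$ has coefficient $\sqrt{W_V}\rho_sH_{ts}(u_i,u_j)$. By (E1),
$$\rho_t^2\ge\frac{W_V}{4k^2}\sum_{s<t}\rho_s^2\sum_{i,j}H_{ts}(u_i,u_j)^2 .$$
Apply Lemma A.1 once in each variable, and then use (3). This gives
$$\sum_{s<t}\rho_s^2\,H_{ts}(u_*,u_*)^2\le\frac{(64\pi^2\alpha^2)^2}{W_V}\,\rho_t^2\le\frac{\delta^2}{64(N+1)}\,\rho_t^2 .\tag{5}$$

**The feedback matrix.** Evaluate the same circuit with the scalars $u_*^2$ and $cu_*^2$ in place of $P_0$ and $A_0$. Set the inputs $\gamma_j$ to zero, which does not affect the coefficients of the other inputs. Low-fidelity calls now multiply by fixed numbers. Thus $u_*^2y_t=\sum_{s<t}K_{ts}\hat g_s$ for a strictly lower triangular matrix $K$ that does not depend on $c$.

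In vector form over time, $g=cK(g+\zeta)+b\mathbf 1$. Therefore
$$g=\big[(I-cK)^{-1}-I\big]\zeta+(I-cK)^{-1}\mathbf 1\,b.\tag{6}$$
The matrix $A(u_*,u_*)$ has eigenvectors $(1,\pm1)$, which correspond to $c=1\pm\delta$. So the matrix $H=(H_{ts}(u_*,u_*))$ equals
$$\begin{aligned}H&=\tfrac12\big[(I-(1+\delta)K)^{-1}-(I-(1-\delta)K)^{-1}\big]\\&=\delta K(I-(1+\delta)K)^{-1}(I-(1-\delta)K)^{-1}.\end{aligned}\tag{7}$$
The signal block corresponds to $c=1$. By (6) and (E2),
$$\rho_t\ge\tfrac34|\beta_t|,\qquad\text{where }\beta=\mathbf 1+K(I-K)^{-1}\mathbf 1 .\tag{8}$$

**Contradiction.** Suppose that $\tau\le N+1$ is the first index with $\rho_\tau\le1/2$. Restrict all matrices to their leading $\tau\times\tau$ blocks. This preserves (7) and (8), because the matrices are lower triangular. Let
$$D=\operatorname{diag}(\rho_1,\dots,\rho_{\tau-1},\tfrac12),\qquad\Phi=\delta^{-1}D^{-1}HD .$$
By (5), every row of $\Phi$ has norm at most $1/(8\sqrt{N+1})$. Hence $\|\Phi\|\le1/8$.

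By (7), Lemma A.2 applies to $D^{-1}KD$. It gives $K(I-K)^{-1}=D\Phi YD^{-1}$ with $\|Y\|\le25/12$. All diagonal entries of $D$ are at least $1/2$, so $\|D^{-1}\mathbf 1\|\le2\sqrt{N+1}$. Therefore
$$|\beta_\tau-1|\le\frac12\cdot\frac1{8\sqrt{N+1}}\cdot\frac{25}{12}\cdot2\sqrt{N+1}=\frac{25}{96}.$$
Now (8) gives $\rho_\tau\ge\frac34\cdot\frac{71}{96}>\frac12$, a contradiction. This proves Theorem 1. ∎

### A.5. Sample objectives and a finite radius

Let $\xi$ be a smooth centered Gaussian field on $\mathbb R^d$ with covariance $\sigma^2\exp(-\|x-x'\|^2/(2d\sigma^2))$. At each point, $\xi(x)\sim\mathcal N(0,\sigma^2)$ and $\nabla\xi(x)\sim\mathcal N(0,I/d)$ are independent. Let $\chi$ be smooth with values in $[0,1]$, equal to 0 on $[0,\frac14]$ and to 1 on $[\frac12,\infty)$. Put
$$\phi(x)=\sqrt{W_V/2}\;\|\nabla R_H(x)\|\,\chi(\|\nabla R_H(x)\|),\qquad J_H(x,\xi)=R_H(x)+\phi(x)\xi(x),$$
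and take $J_L=R_L$.

The gradient of $J_H$ is unbiased and has variance $\phi^2+\sigma^2\|\nabla\phi\|^2$. The vector $\nabla\phi$ is bounded, and it vanishes where $\|\nabla R_H\|\le\frac14$. So Assumption 3 holds for small $\sigma$.

Where $\|\nabla R_H\|>\frac12$, deleting the term $\xi(x)\nabla\phi(x)$ from the gradient changes the law of $(J_H,\nabla J_H)$ by $O(\sigma\kappa\sqrt d)$ in total variation. What remains can be simulated from the oracle of Theorem 1 with parameter $W_V/2$. Couple the two runs until a sample point first has gradient norm at most $\frac12$. For small $\sigma$, the conclusion of Theorem 1 then holds with probability $0.98$ whenever (2) holds with $W_V/2$.

Finally, replace $J_H(x,\xi)$ by $\epsilon^2J_H(x/\epsilon,\xi)$. This multiplies the iterates of unconstrained BISTRO by $\epsilon$ and leaves its switching decisions unchanged. For any fixed radius, the probability that the constraint becomes active within the budget tends to zero with $\epsilon$. So the lower bound also applies to BISTRO with that radius.

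## Appendix B. Proof of the upper bound

### B.1. Contraction

This part holds for any $q\ge2$, $\lambda_0\in(0,1]$ and $Z_j$ satisfying (1).

A *level-$j$ function* is $F=R_H+\phi$, where $\phi$ is a quadratic with Hessian $a_jI$, and $\phi=0$ if $j=0$. Let $x_F$ be its minimizer, $F_\star$ its minimum, and $B=\|\nabla R_H(x_F)\|^2$. Strong convexity gives $a_j\|z-x_F\|\le\|\nabla F(z)\|$. Since $\nabla R_H(z)=\nabla F(z)-a_j(z-x_F)+\nabla R_H(x_F)$,
$$\|\nabla R_H(z)\|^2\le8\|\nabla F(z)\|^2+2B.\tag{9}$$
Put $\eta_j=2^{-12(j+1)}$. The batch size gives $W_V/n_b\le\eta_j/q$ for all $j<J$.

**One step.** Let $Q=P+a_jI$, $g=\nabla F(z)$, $e=\hat g-g$ and $x^+=\mathrm{Step}_j(F,z)$. We have $Q\succeq\lambda_jI$, $\frac12Q\preceq\nabla^2F\preceq\frac32Q$ and $Z_jQZ_j\preceq Z_j$. Hence
$$\mathbb EF(x^+)\le F(z)-\tfrac13g^\top Z_jg+\tfrac13\mathbb E\,e^\top Z_je .$$
Also $F(z)-F_\star\le g^\top Q^{-1}g\le2g^\top Z_jg$. With (9), this yields
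$$\mathbb E[F(x^+)-F_\star]\le\tfrac56(F(z)-F_\star)+\frac{\eta_j}{3\lambda_{j+1}}\big(8\|g\|^2+2B\big).\tag{10}$$

**Claim.** For every level-$j$ function $F$ and point $x$, with $\Delta=F(x)-F_\star$, the point $z=\mathrm{Damp}_j(F,x)$ satisfies
$$\mathbb E[F(z)-F_\star]\le\Delta+\frac{\eta_j}2\Big(\Delta+\frac B{\lambda_{j+1}}\Big),\qquad\mathbb E\|\nabla F(z)\|^2\le5\lambda_{j+1}\Delta+8\eta_jB.\tag{11}$$

Whenever (11) holds at level $j$, inserting it into (10) shows that $x^+=\mathrm{Step}_j(F,\mathrm{Damp}_j(F,x))$ satisfies
$$\mathbb E[F(x^+)-F_\star]\le\big(\tfrac56+14\eta_j\big)\Delta+\frac{2\eta_jB}{\lambda_{j+1}}\le0.9\,\Delta+\frac{2\eta_jB}{\lambda_{j+1}}.\tag{12}$$

We prove (11) by downward induction. For $j=J-1$ we have $z=x$ and $\nabla^2F\preceq2\lambda_JI$. Hence $\|\nabla F(x)\|^2\le4\lambda_J\Delta$, and (11) holds.

Let $j<J-1$, and put $\theta=a_{j+1}-a_j\le\lambda_{j+1}$. The function $\tilde F$ has level $j+1$, and its gap at $x$ is at most $\Delta$. Its minimizer $p$ satisfies $\frac\theta2\|p-x\|^2\le\Delta$, so
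$$\|\nabla F(p)\|^2=\theta^2\|p-x\|^2\le2\lambda_{j+1}\Delta .$$
By (9), $\tilde B=\|\nabla R_H(p)\|^2\le16\lambda_{j+1}\Delta+2B$.

By (12) at level $j+1$, the expected gap of $\tilde F$ after the loop is at most $0.9^\ell\Delta+20\eta_{j+1}\tilde B/\lambda_{j+2}$. Applying (11) at level $j+1$ to the last call, and using the choice of $\ell$, gives
$$\mathbb E\|\nabla\tilde F(z)\|^2\le5q\,(0.9)^\ell\lambda_{j+1}\Delta+108\,\eta_{j+1}\tilde B\le\eta_j(\lambda_{j+1}\Delta+B).\tag{13}$$
The function $\tilde F$ is $\lambda_{j+1}$-strongly convex, and $\nabla F(z)=\nabla\tilde F(z)-\theta(z-p)+\nabla F(p)$. Therefore
$$F(z)\le\tilde F(z)\le F(x)+\frac{\|\nabla\tilde F(z)\|^2}{2\lambda_{j+1}},\qquad\|\nabla F(z)\|^2\le8\|\nabla\tilde F(z)\|^2+4\lambda_{j+1}\Delta .$$
Together with (13), these prove (11).

At level 0 we have $B=0$. So (12) is the contraction by $0.9$ stated in Theorem 2.

### B.2. Cost

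Let $n_j$ be the number of Step calls inside $\mathrm{Damp}_j$. Then $n_{J-1}=0$ and $n_j=(\ell+1)n_{j+1}+\ell$. One iteration therefore makes $(\ell+1)^{J-1}$ Step calls, and $\ell=O(J+\log q)$.

Take $q=\min(\kappa,N/W_V)$, so that $q\ge\kappa^{1/\nu}\ge2$. Choose $\lambda_0\in(1/q,1]$ such that $S^2/\lambda_0$ is an integer power of $q$. Then $J\le\nu+1$ and $n_b\le2^{12J}N$. Every $a_j$ is either at most $S^2$ or at least $S^2q\ge\kappa/M^2$.

For an interval $[t_0,t_1]\subset(0,\infty)$, Chebyshev iteration gives a polynomial $\varphi$ of degree $O(\sqrt{t_1/t_0})$ with $|1-t\varphi(t)|\le\frac13$ there. Multiplying $\varphi$ by $\frac34$ makes $t\varphi(t)\in[\frac12,1]$. We use this rescaled polynomial in two ways.

- If $a_j\le S^2$, the spectrum of $I+a_jP^{-1}$ lies in $[1,1+S^2]$. Take $Z_j=P^{-1}\varphi(I+a_jP^{-1})$, which costs $O(S)$ solves.
- If $a_j\ge\kappa/M^2$, the spectrum of $P+a_jI$ lies in $[a_j,(1+M^2)a_j]$. Take $Z_j=\varphi(P+a_jI)$, which costs $O(M)$ low-fidelity gradients.

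Both choices satisfy (1). This proves Theorem 2. ∎

## Appendix C. Proof of Theorem 4

**Upper bound.** Take $q=\kappa^{1/(5r)}$ and $\lambda_0=1$, so that $J=5r$ and $n_b=O(q)$. Each index $j$ is within 2 of some $5i$ with $0\le i\le r$. For $i=0$ and $i=r$, Appendix B.2 gives $Z_j$ in $O(q)$ calls.

Otherwise let $\lambda=q^{5i}\in\Lambda$ and $X=I+(a_j-\lambda)(P+\lambda I)^{-1}$. The spectrum of $X$ lies between 1 and $a_j/\lambda\in[q^{-2},q^2]$. Hence $Z_j=(P+\lambda I)^{-1}\varphi(X)$ satisfies (1) with $O(q)$ solves. Appendix B.1 and the count of Step calls complete the bound.

**Lower bound.** The nonzero elements of $\Lambda$ cut $[1,\kappa]$ into at most $r$ intervals. One of them, $[\lambda_-,\lambda_+]$, has ratio $\kappa'\ge\kappa^{1/r}$. We use the instance of Appendix A with $\kappa'$ in place of $\kappa$ and with $P_0,A_0$ multiplied by $\lambda_-$. After division by $\lambda_-$, each penalty $\lambda$ lies in $[0,1]$ or in $[\kappa',\infty)$.

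Consider an algorithm with $T$ calls, and put $n=2r(T+1)$. Penalized solves are diagonal and even in $u$ and $v$, and they are scalars when $u=v$. So (6)–(8) are unchanged. In each variable, $H_{ts}$ now belongs to the finite-dimensional space $\mathcal V'$ of odd functions
$$p(u)=\frac{p_0(u)}{\prod_{\lambda\in\Lambda}(u^2+\lambda)^T},$$
where $p_0$ is a real polynomial and $p(u)=O(u^{2T+2})$ at infinity. Only Lemma A.1 needs a new proof.

By partial fractions, $p=p_++p_-$. Here $p_-$ collects the poles with $|u|\le1$ and vanishes at infinity. Both parts are odd, because the decomposition is unique. Each of $p_+(\sqrt{\kappa'}x)$ and $p_-(1/x)$ is an odd rational function $\varphi$ with at most $n$ poles, counted with multiplicity, all in $\{iy:|y|\ge1\}\cup\{\infty\}$. We claim the Bernstein-type bound
$$|\varphi(x)|\le6\pi n\,x\max_{[0,1]}|\varphi|\qquad(0\le x\le1).\tag{14}$$
Sharper inequalities of this kind are known [14], but a short argument suffices here.

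Normalize the maximum to 1, and let $\Psi(z)=\varphi((z+1/z)/2)$. Its poles in the unit disk have modulus at most $\sqrt2-1<\frac12$. Multiply $\Psi$ by the Blaschke product that vanishes at these poles. By the maximum principle, the result is bounded by 1 in the disk.

Put $h=1/(6n)$. For $1-h\le|z|\le1$, the Blaschke factor with zero $a$ has modulus at least
$$\frac{|z|-|a|}{1-|a||z|}\ge1-3h .$$
So $|\Psi|\le(1-3h)^{-n}\le2$ there. Since $\Psi(1/z)=\Psi(z)$, the same bound holds for $1\le|z|\le1+h$. Cauchy's estimate gives $|\Psi'|\le12n$ on the unit circle. As $\Psi(i)=0$, this implies (14).

Take $u_*=(\kappa')^{1/4}$ and $\alpha=6n/(\kappa')^{1/4}$. With (14) in place of (4), the proof of Lemma A.1 holds for $\mathcal V'$. The conclusion of Theorem 1 therefore holds whenever (3) does with $N=T$, that is, whenever
$$512\pi^2\cdot144\,r^2\,(T+1)^{5/2}\le\delta\sqrt{W_V\kappa'}.$$
For large $\kappa$ this is satisfied by all $T\le c'\kappa^{1/(5r)}$, with $c'>0$ depending only on $r,\delta,W_V$. The restart argument of Corollary 3 gives the stated bound. ∎
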